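# Worst-Case Recovery Time of Resilient Cyber-Physical Systems: Tight Bounds for Linear Plants without Exponential Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient architectures for cyber-physical systems (CPS) recover a compromised controller and rely on a period of normal operation to undo the attack. Al Maruf et al. gave sufficient conditions under which this recovery time guarantees safety. In this paper, we determine how short the recovery time can be made by any method, in the worst case over a class of plants. The class consists of stabilizable linear plants of order $n$ with symmetric input bounds and no eigenvalue in the open right half-plane. The goal is to keep the state in some bounded set. The adversary chooses when to attack, each attack lasts time $\eta$, and a restart of duration $\rho$ with zero input follows. For $\rho=0$, we prove that the threshold for the recovery time is exactly $n\eta$. For every $\rho\ge0$, it is within absolute constant factors of $\min\{n\sqrt{\eta(\eta+\rho)},\,n^2\eta\}$. The lower bound uses a single-input lossless plant and holds against every controller. The upper bound uses a saturated linear feedback. We also show that, under a periodic timer, all but countably many recovery times above $\eta$ suffice for each plant in the class. We illustrate the results on an oscillator.

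## 1 Introduction

An adversary who takes over the controller of a CPS can apply any input that the actuators allow. Cyber resilient architectures such as BFT++ [3], reactive restart [4] and proactive restart [5, 6] limit how long this can last. The recovered controller must then repair the physical state before the next intrusion.

Al Maruf, Niu, Clark, Mertoguno and Poovendran [1] describe these architectures by the time spent in each cyber status. They use barrier conditions to compute safe timing parameters, and they compare architectures by the resulting controller availability. Their conditions are sufficient only. When the conditions demand a long recovery time, a designer cannot tell whether a better certificate or controller would remove the demand.

In this paper, we identify a part of the demand that cannot be removed. The adversary and the controller use the same actuator, so one might expect a recovery time slightly longer than the attack to be enough whenever the plant has no exponential instability. This is false, because an oscillating plant can be most sensitive to its input at the times when the adversary holds it.

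Let $\eta$, $\rho$ and $\tau$ be the attack time, the restart time and the guaranteed time of normal operation. We consider stabilizable linear plants of order $n$ with inputs in a symmetric box and no eigenvalue in the open right half-plane. Our contributions are the following.

- For every $\tau<n\eta$, we construct a single-input lossless plant and an open-loop attack that drive the state out of every bounded set, whatever the controller does. The attack also violates a half-space constraint of relative degree one. An explicit trigonometric inequality extends the construction to larger $\tau$ when restarts take time.
- We prove that, when $\rho=0$, every $\tau>n\eta$ keeps every plant in the class inside some bounded set. The worst-case threshold for nominal controller availability is therefore exactly $n/(n+1)$.
- For all $\rho\geq 0$, we show that the threshold for $\tau$ lies between $0.3M$ and $5M$, where $M=\min\{n\sqrt{\eta(\eta+\rho)},n^2\eta\}$. Thus the cost of a slow restart grows like a square root and then saturates.
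- We show that, under a periodic timer, all but countably many $\tau>\eta$ suffice for each plant. A guarantee covering attack cycles of every admissible length, as in [1], can therefore overstate what a timer needs by a factor arbitrarily close to $n$. For long restarts the factor can be of order $n^2$.

Our upper bounds provide a bounded safety set but do not minimize its size. For $\rho>0$ we do not determine the exact threshold.

Section 2 reviews related works. Sections 3 and 4 give the model and the problem. Section 5 contains the results and proofs, Section 6 presents a case study, and Section 7 concludes.

## 2 Related Works

Safe timing parameters have been obtained from reachable and invariant sets [5, 6] and from barrier certificates [1, 2, 4]. These methods certify a given design. Impossibility results are known when the actuators are divided between the two parties instead of being shared in time. Trodden, Maestre and Ishii [7] give the adversary a fixed fraction of the input set of a discrete-time plant. They assume a positive real dominant eigenvalue, and show that a fraction above $1/2$ cannot be defended when that eigenvalue is one. Bouvier and Ornik [8] study the permanent loss of some actuators. We know of no earlier sharp threshold for intermittent takeovers in terms of the plant order.

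Our proofs relate safety to the concentration of the $L^1$ norm, studied by Benyamini, Kroó and Pinkus [9]. The least measure of a set carrying half the $L^1$ norm of a trigonometric polynomial of degree $k$ is $\pi/(k+1)$. Malykhin and Ryutin [10] proved this for large $k$, and Areshidze [11] proved it for all $k$. For $\rho=0$ and odd $n$, the test function in our lower bound is their extremal polynomial. To handle restarts we use its analogue on an arc.

The upper bound must cover arbitrary frequencies. For $\rho=0$, the inequality of Borwein and Erdélyi [12] for shift-invariant spaces gives the required integral estimate up to a constant factor. Endpoint inequalities of Kós and Denisov, described in [13], give it at the scale $n^2\eta$. Lemma 5.4(b) is the Halász-type product used in that work. The sharp constant for $\rho=0$ comes from the elementary device of selecting the largest coefficient of a recurrence. The square-root regime needs a different construction. It uses Szegő's prediction problem and a subordination argument related to the classical fact that arcs have the least capacity among subsets of the circle of given length.

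Our feedback is a low-and-high gain law in the sense of Lin and Saberi [15], built from the parametric Lyapunov equation of Zhou, Duan and Lin [16]. What we add is its analysis under takeovers.

## 3 System and Threat Model

This section fixes the notation, the plant and the adversary.

### 3.1 System Model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. The plant is

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=[-1,1]^m .$$

Let $\mathcal P_n$ be the class of stabilizable plants of order $n$, with any number of inputs, for which $A$ has no eigenvalue with positive real part. Jordan blocks are allowed, so $\mathcal P_n$ contains chains of integrators. A control policy is a Lipschitz map $\mu:\mathbb R^n\to\mathcal U$. As in the safety conditions of [1], it acts in continuous time.

### 3.2 Threat Model

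The adversary knows the plant, the policy and the state. While the controller is corrupted, the adversary applies any measurable input with values in $\mathcal U$. At other times the adversary has no influence on the plant.

## 4 Timing Framework

This section describes the admissible attack schedules and states the problem.

### 4.1 Timing Behaviors

Fix $\eta>0$, $\rho\ge0$ and $\tau>0$, and put

$$b=\eta+\rho,\qquad T=b+\tau .$$

A *schedule* is a finite or infinite sequence $0\le t_1<t_2<\cdots$ with $t_{k+1}-t_k\ge T$. The status is *corrupted* on $[t_k,t_k+\eta)$. It is *restart* on $[t_k+\eta,t_k+b)$, where $u=0$. At all other times it is *normal*, and $u=\mu(x)$. The *periodic schedule* is $t_k=(k-1)T$.

This is the three-status attack cycle of [1], with timing parameters $(\eta,\rho,\tau)$ and slack $\Delta=t_{k+1}-t_k-T$. Arbitrary schedules describe reactive architectures, where the adversary may postpone an intrusion. The periodic schedule describes proactive restart with a fixed timer, where the safety controller acts in the normal status. The case $\rho=0$ treats the whole outage as malicious, as in the corollary to the main theorem of [1].

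### 4.2 Problem Formulation

**Definition 4.1.** The recovery time $\tau$ is *sufficient* for a plant if, for every bounded set $\mathcal X_0$, there are a policy $\mu$ and a bounded set $\mathcal C$ such that all trajectories from $\mathcal X_0$ remain in $\mathcal C$, for every schedule and every malicious input. It is *timer-sufficient* if this holds for the periodic schedule.

**Problem 4.1.** Determine $\tau_n^*(\eta,\rho)$, the infimum of the recovery times that are sufficient for all plants in $\mathcal P_n$.

Increasing $\tau$ removes schedules, so it preserves sufficiency.

## 5 Solution Approach

We first construct the attack. We then reduce safety to an integral inequality and prove that inequality. Finally, we treat the periodic schedule.

### 5.1 Preliminaries

We call a plant *critical* if it is controllable and all its eigenvalues lie on the imaginary axis. In suitable coordinates, a plant in $\mathcal P_n$ is block diagonal with a critical block and a Hurwitz block. The Hurwitz block stays bounded under all inputs in $\mathcal U$. Our upper bounds are nondecreasing in $n$, so it is enough to prove them for critical plants.

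Let $\mathcal V_A$ be the real span of the entries of $t\mapsto e^{At}$. This is a finite-dimensional, shift-invariant space of analytic functions. We write $\oint$ for integration against normalized arc length on the unit circle. We use two known facts.

**(F1)** Let $U_n(\cos\psi)=\sin((n+1)\psi)/\sin\psi$. Then $\int_{-1}^1p(s)\operatorname{sgn}U_n(s)\,ds=0$ for every polynomial $p$ of degree less than $n$. This is the Korkin–Zolotarev identity. It holds because $p(\cos\psi)\sin\psi$ is a sine polynomial of degree at most $n$, while $\operatorname{sgn}\sin((n+1)\psi)$ has no frequency below $n+1$.

**(F2)** For each $k\ge1$ there is a polynomial $H$ of degree at most $k$ with $H(0)=1$, $H(1)=0$ and $\max_{|z|=1}|H(z)|\le\sec^{k+1}\frac{\pi}{2k+2}$ [14]; see also [13, Section 1]. Replacing $H$ by $(H(z)+\overline{H(\bar z)})/2$ makes its coefficients real.

We also use the following consequence of $\cos\alpha\ge1-\alpha^2/2$:

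$$\log\sec\alpha\le\frac{\alpha^2}{2-\alpha^2},\qquad 0\le\alpha\le1. \tag{1}$$

### 5.2 A Plant That Needs a Long Recovery

Put $\omega=\pi/T$. We define the plant $\Sigma_n(T)$ as follows. The matrix $A$ is block diagonal, with one block $\left(\begin{smallmatrix}0&\nu\\-\nu&0\end{smallmatrix}\right)$ for each positive $\nu$ among $(n-1)\omega,(n-3)\omega,\dots$. If $n$ is odd, it also has a $1\times1$ zero block. We take $B=(1,\dots,1)^\top$.

The matrix $A$ is skew-symmetric, so the plant is lossless. It is controllable, because the eigenvalues are distinct and the input enters each block. Moreover,

$$e^{AT}=(-1)^{n-1}I. \tag{2}$$

The following theorem gives a condition under which this plant cannot be defended.

**Theorem 5.1.** *Suppose that*

$$\tan\frac{\pi\eta}{2T}\,\tan\frac{\pi b}{2T}>\tan^2\frac{\pi}{2n+2}. \tag{3}$$

*Consider $\Sigma_n(T)$ under the periodic schedule, with malicious input $(-1)^{(n-1)k}$ on $[kT,kT+\eta)$ for $k\geq0$. There are $\gamma>0$ and $c\in\mathbb R^n$ with $c^\top B>0$ such that*

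$$c^\top x(2kT+\eta)\ge c^\top x(\eta)+2k\gamma,\qquad k=0,1,\dots,$$

*for every initial state and every measurable input in $\mathcal U$ during the normal status.*

*Proof.* For this plant, $\mathcal V_A$ is the $n$-dimensional space of homogeneous polynomials of degree $n-1$ in $\cos\omega t$ and $\sin\omega t$. By controllability, each of its elements equals $c^\top e^{-A(t-\eta)}B$ for some $c$.

We first construct a sign function orthogonal to $\mathcal V_A$ on $[-\tau,\eta]$. Put

$$\theta(t)=\omega\Big(t-\frac{\eta-\tau}2\Big),\qquad \beta=\frac{\omega(\eta+\tau)}2\le\frac\pi2,\qquad g(t)=\operatorname{sgn}U_n\Big(\frac{\sin\theta(t)}{\sin\beta}\Big).$$

As $t$ ranges over $[-\tau,\eta]$, the angle $\theta$ ranges over $[-\beta,\beta]$. The functions $\sin^j\theta\cos^{n-1-j}\theta$, $0\le j<n$, span $\mathcal V_A$.

If $j+n$ is odd, the product of this function with $g$ is odd in $\theta$, so its integral vanishes. If $j+n$ is even, then $n-2-j$ is even and nonnegative. The substitution $s=\sin\theta/\sin\beta$ turns $\sin^j\theta\cos^{n-1-j}\theta\,d\theta$ into $p(s)\,ds$ with $\deg p\le n-2$, and (F1) applies. Hence

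$$\int_{-\tau}^{\eta}g\phi\,dt=0\qquad\text{for all }\phi\in\mathcal V_A. \tag{4}$$

The function $g$ changes sign at points $\eta>z_1>\dots>z_n>-\tau$, where $\sin\theta(z_j)=\sin\beta\cos\frac{j\pi}{n+1}$. With $a=\pi/(2T)$, the inequality $z_1>0$ is equivalent to

$$\cos\tfrac{\pi}{n+1}\,\sin(a\tau+a\eta)>\sin(a\tau-a\eta).$$

Expanding both sines turns this into $\tan(a\eta)\cot(a\tau)>\tan^2\frac\pi{2n+2}$. Since $\cot(a\tau)=\tan(ab)$, this is (3). Thus $z_1>0$.

Now take

$$\phi(t)=\prod_{j=2}^n\sin\omega(t-z_j)\in\mathcal V_A,$$

with $\phi=1$ if $n=1$. On $[-\tau,\eta]$ we have $|t-z_j|<T$, so each factor has the sign of $t-z_j$. Therefore $\phi>0$ on $[z_1,\eta]$, where $g=1$ almost everywhere, and $g\phi=-|\phi|$ almost everywhere on $[-\tau,z_1]$. Equation (4) gives $\int_{z_1}^\eta\phi=\int_{-\tau}^{z_1}|\phi|$. It follows that

$$\gamma:=\int_0^\eta\phi-\int_{-\tau}^0|\phi|=\int_0^{z_1}(\phi+|\phi|)>0 .$$

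Choose $c$ with $\phi(t)=c^\top e^{-A(t-\eta)}B$. Then $c^\top B=\phi(\eta)>0$. The function $\xi(t)=c^\top e^{-A(t-\eta)}x(t)$ satisfies $\dot\xi=\phi u$.

For $k\ge1$, the interval $[(k-1)T+\eta,\,kT+\eta]$ consists of a restart, a normal period and an attack. The restart leaves $\xi$ unchanged. By (2), the normal period lowers $\xi$ by at most $\int_{-\tau}^0|\phi|$, and the attack raises it by $\int_0^\eta\phi$. So $\xi$ gains at least $\gamma$ on each such interval. Finally, (2) gives $\xi(2kT+\eta)=c^\top x(2kT+\eta)$. ∎

The state therefore leaves the set $\{x: R-c^\top x\ge0\}$ for every $R$. This constraint has relative degree one. Memory, sampling and advance knowledge of the attack do not help the controller.

For a fixed bounded safety set, exact tuning is not needed. The state leaves the set with a positive margin at a time that does not depend on the input or on the initial state in the set. Over that horizon, trajectories depend continuously on $(A,B)$, uniformly in the input. Hence the same attack defeats all sufficiently close plants, including lightly damped ones.

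### 5.3 Control Synthesis

The attack uses a function in $\mathcal V_A$ with more mass in the corrupted status than in the normal status. We now show that a safe policy exists when there is no such function.

A *block* is an interval $[0,L]$ divided into finitely many subintervals, each labeled with a status. Let $I_{\rm cor}$ and $I_{\rm nor}$ be its corrupted and normal parts. The block is *favorable* if

$$\int_{I_{\rm cor}}|\phi|<\int_{I_{\rm nor}}|\phi|\qquad\text{for all nonzero }\phi\in\mathcal V_A .$$

**Lemma 5.2.** *Consider a critical plant, a favorable block of length $L$, and a bounded set $\mathcal X_0$. There are a policy $\mu$ and an ellipsoid $\mathcal C$ with the following property. Suppose that, from some time $t_0\in[0,L]$ on, the statuses consist of non-overlapping translates of the block, with normal status outside them. Then every trajectory from $\mathcal X_0$ stays in $\mathcal C$.*

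*Proof.* For $0<\epsilon\le1$, define

$$W_\epsilon=\int_0^\infty e^{-\epsilon s}e^{-As}BB^\top e^{-A^\top s}\,ds,\qquad P=P_\epsilon=W_\epsilon^{-1}.$$

The integral converges and is positive definite because the plant is critical. We have $P_\epsilon\preceq P_1$ and $AW_\epsilon+W_\epsilon A^\top+\epsilon W_\epsilon=BB^\top$. Since $\operatorname{tr}A=0$, this gives

$$A^\top P+PA=PBB^\top P-\epsilon P,\qquad \|P^{1/2}B\|^2\le\operatorname{tr}(B^\top PB)=n\epsilon .$$

Put $V=x^\top Px$ and $y=B^\top Px$. Then

$$\dot V=-\epsilon V+|y|^2+2y^\top u,\qquad |y|^2\le n\epsilon V. \tag{5}$$

We use the policy $\mu(x)=-\operatorname{sat}(y/\epsilon)$, where $\operatorname{sat}$ clips each entry to $[-1,1]$. It satisfies $y^\top\mu(x)\le-\|y\|_1+m\epsilon$.

We need two constants that do not depend on $\epsilon$. First, (5) with $u=0$ gives $\|P^{1/2}e^{At}P^{-1/2}\|\le e^{nt/2}$ for $t\ge0$. Hence $\|B^\top Pe^{At}B\|\le n\epsilon e^{nL/2}$ on $[0,L]$. For a block starting at time $s$, put $\bar y(t)=B^\top Pe^{At}x(s)$. Variation of constants gives

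$$\|y(s+t)-\bar y(t)\|_1\le K\epsilon\quad(0\le t\le L),\qquad K=mnLe^{nL/2}. \tag{6}$$

Second, compactness of the unit sphere of $\mathcal V_A$ gives $\sigma>0$ such that

$$\int_{I_{\rm nor}}|\phi|-\int_{I_{\rm cor}}|\phi|\ge\sigma\max_{[0,L]}|\phi|\qquad\text{for all }\phi\in\mathcal V_A. \tag{7}$$

Choose $R\ge2+2(K^2+K+m)$ so large that $x^\top P_1x\le R$ for all states reachable from $\mathcal X_0$ within time $L$ under inputs in $\mathcal U$. Then $V\le R$ on $[0,t_0]$ for every $\epsilon$. By (5), we can next choose $\epsilon$ so small that, whenever $V\le R+1$ and $u\in\mathcal U$,

$$|\dot V|<1/L,\qquad |y|\le2,\qquad L(\|y\|_1+K\epsilon)\le\sigma. \tag{8}$$

Outside the blocks, at a point where $V=R$, we have

$$\dot V\le-\epsilon R+|y|^2-2\|y\|_1+2m\epsilon<0 .$$

So the inequality $V\le R$ is preserved there.

Now suppose that $V(s)\le R$ at the start of a block. By (8), $V$ changes by less than $1$ during the block, and so stays below $R+1$. If $V(s)\le R-1$, then $V(s+L)\le R$.

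Otherwise $V\ge R-2$ throughout the block. Let $Y=\max_{[0,L]}\|\bar y\|_1$. By (6) and (8), $LY\le\sigma$. The entries of $\bar y$ belong to $\mathcal V_A$, and $u=0$ during restarts. Summing (7) over these entries and using (6), we obtain

$$\int_s^{s+L}y^\top u\le-\sigma Y+(K+m)L\epsilon,\qquad \int_s^{s+L}|y|^2\le2LY^2+2LK^2\epsilon .$$

Integrating (5) now gives

$$V(s+L)-V(s)\le-\epsilon L\big(R-2-2(K^2+K+m)\big)+2Y(LY-\sigma)\le0 .$$

By induction, $V\le R$ at the end of every block and $V\le R+1$ at all times. We take $\mathcal C=\{V\le R+1\}$. ∎

### 5.4 Timing Parameters for Safety

We obtain favorable blocks from linear recurrences satisfied by all functions in $\mathcal V_A$. The recurrences must skip the restart interval. The next lemma bounds the cost of this gap.

**Lemma 5.3.** *Let $w$ be a trigonometric polynomial with $0\le w\le1$ and $\oint w=1-d$, where $0<d<1$. Put $\alpha=\pi d/2$. Every polynomial $p$ of degree less than $\ell$ with $p(0)=1$ satisfies*

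$$\oint|p|^2w\ge\frac{\cos^{2\ell-1}\alpha}{1+\sin\alpha}.$$

*Proof.* We first prove the bound with $w$ replaced by the indicator of the arc $\Gamma=\{e^{i\theta}:2\alpha\le\theta\le2\pi-2\alpha\}$, which has measure $1-d$. Write $c=\cos\alpha$ and substitute $\cos(\theta/2)=c\cos\psi$. Then

$$\oint|p|^2\mathbf 1_\Gamma=\frac1\pi\int_0^\pi|p(e^{i\theta})|^2\,\frac{c\sin\psi}{\sqrt{1-c^2\cos^2\psi}}\,d\psi. \tag{9}$$

Let $\mathrm{GM}(v)=\exp\big(\frac1\pi\int_0^\pi\log|v|\,d\psi\big)$. By Jensen's formula, the geometric mean of a polynomial in $e^{2i\psi}$ is at least the modulus of its leading coefficient. Equality holds when its roots lie in the closed unit disk. We have

$$2\sin\psi=|e^{2i\psi}-1|,\qquad 2\sqrt{1-c^2\cos^2\psi}=|(1+\sin\alpha)e^{2i\psi}-(1-\sin\alpha)| .$$

So the fraction in the integrand of (9) has geometric mean $c/(1+\sin\alpha)$.

The symmetry $\psi\mapsto\pi-\psi$ and the identity $\cos\theta=c^2\cos2\psi+c^2-1$ give

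$$\mathrm{GM}(1-\zeta e^{i\theta})^2=\mathrm{GM}(1-2\zeta\cos\theta+\zeta^2)\ge|\zeta|c^2 .$$

Thus $\mathrm{GM}(1-\zeta e^{i\theta})\ge c$ for $|\zeta|\ge1$. The same holds for $|\zeta|<1$ by Fubini's theorem, because $\zeta\mapsto\log|1-\zeta e^{i\theta}|$ is the Poisson integral of its boundary values. The polynomial $p$ is a product of at most $\ell-1$ factors $1-\zeta z$. The inequality of arithmetic and geometric means therefore bounds (9) below by $c^{2\ell-1}/(1+\sin\alpha)$.

We now transfer this bound to $w$. Let $p_\Gamma$ minimize (9) among the admissible polynomials, let $E_\Gamma$ be the minimum, and put $G=\mathbf 1_\Gamma p_\Gamma/E_\Gamma$. By the normal equations, the Fourier coefficients of $G$ satisfy $G_0=1$ and $G_1=\dots=G_{\ell-1}=0$. Also $\oint|G|^2=1/E_\Gamma$. Writing $\mathcal H$ for Poisson extension to the disk, we have

$$\mathcal H[G](\zeta)=1+\sum_{j\ge\ell}G_j\zeta^j+\sum_{j\ge1}G_{-j}\bar\zeta^{\,j},\qquad |\mathcal H[G]|^2\le\mathcal H[|G|^2]\,\mathcal H[\mathbf 1_\Gamma]. \tag{10}$$

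The inequality is Cauchy–Schwarz for the Poisson kernel.

The function $\mathcal H[\mathbf 1_\Gamma]$ is the real part of a conformal map $F$ from the disk onto the strip $0<\operatorname{Re}<1$, normalized by $F(0)=1-d$. Let $\Omega$ be analytic with $\operatorname{Re}\Omega=\mathcal H[w]$ and $\Omega(0)=1-d$. It maps the open disk into the same strip. So $\varphi=F^{-1}\circ\Omega$ is an analytic self-map of the disk with $\varphi(0)=0$ and $\mathcal H[\mathbf 1_\Gamma]\circ\varphi=\mathcal H[w]$.

Fix $r<1$. The function $\varphi(rz)^j$ contains only frequencies at least $j$, and its conjugate contains only frequencies at most $-j$. Hence the expansion in (10) gives

$$\oint\mathcal H[G](\varphi(rz))\,\overline{p(z)}=1 .$$

By the inequality in (10), Cauchy–Schwarz and the mean value property,

$$1\le\oint\mathcal H[|G|^2](\varphi(rz))\cdot\oint|p(z)|^2\,\mathcal H[w](rz)=\frac1{E_\Gamma}\oint|p(z)|^2\,\mathcal H[w](rz).$$

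Letting $r\to1$ gives $\oint|p|^2w\ge E_\Gamma$. ∎

Let $\chi$ be a real polynomial. A *canceller* for $\chi$ is a real Laurent polynomial $Q=\sum_jq_jz^j$ that is divisible by $\chi$ and has $q_0=1$ and $|q_j|\le1$ for all $j$. By Parseval's identity, the last condition follows from $q_0=1$ and $\oint|Q|^2\le2$.

**Lemma 5.4.** *Let $\chi$ be a real polynomial of degree $n$ with all roots on the unit circle. It has cancellers whose exponents lie in each of the following sets:*

*(a) $[-k,n-k]$, for some integer $0\le k\le n$;*

*(b) $[-4n^2,0]$;*

*(c) $[-N+1,0]\cup[\ell,N+\ell-2]$, where $\ell=\lceil\kappa\rceil$ and $N=\lfloor2.5\,n\sqrt\kappa\rfloor$, for any real $\kappa\ge25$.*

*Proof.* (a) Let $\chi_kz^k$ be a term of $\chi$ whose coefficient has the largest modulus. Take $Q=\chi/(\chi_kz^k)$.

(b) Let $\zeta_1,\dots,\zeta_n$ be the roots of $\chi$ with multiplicity, and take $H$ from (F2) with $k=4n-1$. Put $Q(z)=\prod_jH(\zeta_j/z)$. The coefficients are real because the roots are closed under conjugation. Also $q_0=1$, and $\chi$ divides $Q$. By (1),

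$$\log\oint|Q|^2\le8n^2\log\sec\frac\pi{8n}\le\frac{\pi^2/8}{2-\pi^2/64}<0.67<\log2 .$$

(c) The real polynomials of degree less than $N$ that are divisible by $\chi$ form a space of dimension $N-n$. Take a basis $e_1,\dots,e_{N-n}$ with orthonormal coefficient vectors, and put

$$w(z)=\frac1N\sum_je_j(z)\,e_j(1/z).$$

This real Laurent polynomial is divisible by $\chi$, and its exponents lie in $[-N+1,N-1]$. On the circle it equals $\frac1N\sum_j|e_j(z)|^2$. Bessel's inequality for the vector $(1,z,\dots,z^{N-1})$ gives $0\le w\le1$, and $\oint w=1-n/N$.

Let $p$ minimize $\oint|p|^2w$ among real polynomials of degree less than $\ell$ with $p(0)=1$. Let $E$ be the minimum, and put $Q=wp/E$. The normal equations give $q_0=1$ and $q_1=\dots=q_{\ell-1}=0$, so the exponents lie in the stated set. Since $w^2\le w$, we have $\oint|Q|^2\le1/E$.

It remains to show that $E\ge1/2$. Since $n\sqrt\kappa\ge5$, we have $N\ge2.3\,n\sqrt\kappa$. Hence $\alpha=\pi n/(2N)$ satisfies $\alpha\le0.137$ and $\kappa\alpha^2\le0.467$. Also $2\ell-1\le2.04\kappa$, and (1) gives $\log\sec\alpha\le0.505\alpha^2$. By Lemma 5.3,

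$$\log(1/E)\le(2\ell-1)\log\sec\alpha+\alpha\le2.04\cdot0.505\cdot0.467+0.137<0.62<\log2. \qquad ∎$$

We can now state our main result.

**Theorem 5.5.** *Let $n\ge1$, $\eta>0$ and $\rho\ge0$. Put $M=\min\{n\sqrt{\eta(\eta+\rho)},\,n^2\eta\}$. Then*

$$\max\{n\eta,\ 0.3M\}\ \le\ \tau_n^*(\eta,\rho)\ \le\ \min\{n(\eta+\rho),\ 5M\}.$$

*In particular, $\tau_n^*(\eta,0)=n\eta$.*

*Proof.* For the lower bound, by Theorem 5.1 it is enough to verify (3) when $\tau<n\eta$ and when $\tau\le0.3M$.

Suppose that $\tau<n\eta$. With $a=\pi/(2T)$, condition (3) reads

$$\frac{\tan(a\tau)}{\tan(a\eta)}<\cot^2\frac\pi{2n+2}.$$

If $\tau<\eta$, the left side is less than $1$ and the right side is at least $1$. If $\tau\ge\eta$, the left side is nondecreasing in $a$, because $a\,\partial_a\log\tan(at)=2at/\sin(2at)$ increases with $t$. So it is enough to check $\rho=0$. There (3) says $\eta/T>1/(n+1)$, which is $\tau<n\eta$.

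Suppose next that $\tau\le0.3M$. We use $\tan\theta\geq\theta$, together with $s\le\sin(\pi s/2)\le\pi s/2$ on $[0,1]$, to get

$$\tan\frac{\pi\eta}{2T}\ge\frac{\pi\eta}{2T},\qquad \tan\frac{\pi b}{2T}\ge\frac{2b}{\pi\tau},\qquad \tan\frac\pi{2n+2}\le\frac\pi{2n}.$$

Thus (3) holds if $\tau T<(4/\pi^2)n^2\eta b$. This is the case, since $\tau T=\tau^2+\tau b\le0.39\,n^2\eta b$ and $4/\pi^2>0.4$.

For the upper bound, consider a critical plant. Let $s\ge\eta$, and let $Q$ be a canceller for the characteristic polynomial of $e^{As}$. By the Cayley–Hamilton theorem, $Q(e^{As})=0$. Every $\phi\in\mathcal V_A$ therefore satisfies $\phi(t)=-\sum_{j\ne0}q_j\phi(t+js)$.

We take absolute values and integrate over $[0,\eta]$. The intervals $[js,js+\eta]$ do not overlap, and $|q_j|\le1$. This gives

$$\int_0^\eta|\phi|\le\int_{-\tau_-}^0|\phi|+\int_b^{b+\tau_+}|\phi|\qquad\text{for all }\phi\in\mathcal V_A, \tag{11}$$

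for each of the following choices.

| Canceller from Lemma 5.4 | $s$ | $\tau_-$ | $\tau_+$ | Bound on $\tau_-+\tau_+$ |
|---|---|---|---|---|
| (a) | $b$ | $kb$ | $(n-k)b$ | $nb$ |
| (b) | $\eta$ | $4n^2\eta$ | $0$ | $4n^2\eta$ |
| (c), with $\kappa=b/\eta\ge25$ | $\eta$ | $N\eta$ | $N\eta$ | $5n\sqrt{\eta b}$ |

If $b/\eta<25$, then $nb<5n\sqrt{\eta b}$. So in every case (11) holds with

$$\tau_-+\tau_+\le\min\{nb,\ 5n\sqrt{\eta b},\ 4n^2\eta\}\le\min\{nb,\,5M\}. \tag{12}$$

Let $\tau>\tau_-+\tau_+$. For any schedule, the intervals $[t_k-\tau_-,\,t_k-\tau_-+T]$ do not overlap. Only the first can begin before time $0$. If it does, let $t_0<T$ be its right endpoint, and otherwise let $t_0=0$.

From $t_0$ on, these intervals are translates of one block, and the status outside them is normal. The normal part of this block contains the two intervals on the right of (11) and a further interval of length $\tau-\tau_--\tau_+>0$. A nonzero analytic function has positive mass on that further interval. Hence the block is favorable, and Lemma 5.2 shows that $\tau$ is sufficient. ∎

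Inequality (11) uses normal time both before and after an attack. The controller does not need to predict the attack, because the policy of Lemma 5.2 depends only on the current state.

### 5.5 Timer-Driven Architectures

The attack in Theorem 5.1 stays in step with the plant. A designer who sets the timer can prevent this.

**Proposition 5.6.** *For each plant in $\mathcal P_n$ and all $\eta>0$ and $\rho\ge0$, all but countably many $\tau>\eta$ are timer-sufficient.*

*Proof.* Consider a critical plant with distinct eigenvalues $i\omega_1,\dots,i\omega_r$. We exclude the countably many $\tau$ for which $\lambda T\in2\pi\mathbb Z$ for some integer combination $\lambda\neq0$ of the $\omega_j$.

Let $v(t)$ equal $1$, $0$ and $-1$ in the corrupted, restart and normal statuses of the periodic schedule. Its mean is $\bar v=(\eta-\tau)/T<0$. By Lemma 5.2, it is enough to show that the block $[0,NT]$ is favorable for some integer $N$.

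Suppose not. Then for each $N$ there is a nonzero $\phi_N\in\mathcal V_A$ with $\int_0^{NT}v|\phi_N|\ge0$. Write

$$\phi_N(t)=\sum_jp_{N,j}\Big(\frac t{NT}\Big)e^{i\omega_jt},$$

where the $p_{N,j}$ are polynomials of degree less than $n$. Scale $\phi_N$ so that their joint coefficient vector has norm one. Along a subsequence, these polynomials converge to polynomials $p_j$ that are not all zero.

Put $\Phi(s,\zeta)=|\sum_jp_j(s)\zeta_j|$ for $s\in[0,1]$ and $|\zeta_j|=1$. Let $\langle\cdot\rangle_N$ denote the average over $t\in[0,NT]$ with $s=t/(NT)$ and $\zeta_j=e^{i\omega_jt}$.

For every integer combination $\lambda$ of the $\omega_j$, the function $(v-\bar v)e^{i\lambda t}$ has a bounded primitive. For $\lambda=0$ this holds because its mean is zero. For $\lambda\ne0$, its integrals over successive periods form a geometric sequence with ratio $e^{i\lambda T}\ne1$. Integration by parts gives $\langle(v-\bar v)s^k\zeta^\nu\rangle_N\to0$ for all integers $k\ge0$ and all $\nu\in\mathbb Z^r$. By the Stone–Weierstrass theorem, $\langle(v-\bar v)\Phi\rangle_N\to0$.

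Choose $j$ with $p_j\ne0$. Since the frequencies are distinct,

$$\max_{[0,1]}|p_j|\cdot\langle\Phi\rangle_N\ge\Big|\Big\langle\overline{p_j\zeta_j}\sum_kp_k\zeta_k\Big\rangle_N\Big|\longrightarrow\int_0^1|p_j|^2>0 .$$

Hence $\limsup_N\langle v\Phi\rangle_N<0$. Along the subsequence, $|\phi_N|-\Phi\to0$ uniformly on $[0,NT]$. This contradicts the choice of $\phi_N$. ∎

Combining the two results separates timer-driven and reactive architectures on a single plant.

**Corollary 5.7.** *Let $\eta<\bar\tau<\max\{n\eta,0.3M\}$. For the plant $\Sigma_n(b+\bar\tau)$, all but countably many $\tau>\eta$ are timer-sufficient. For $\tau\le\bar\tau$, however, there is an admissible schedule and a malicious input under which the state is unbounded, for every policy and every initial state.*

*Proof.* The first claim is Proposition 5.6. The proof of Theorem 5.5 shows that $\bar\tau$ satisfies (3). The schedule with period $b+\bar\tau$ is admissible for every $\tau\le\bar\tau$, so Theorem 5.1 gives the second claim. ∎

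The conditions in the main theorem of [1] do not involve the slack $\Delta$. That theorem asserts that a state in a certain level set remains safe and returns to the level set, for every $\Delta\ge0$. It is therefore a guarantee for all schedules, even when it is used to design a timer. On the plant of Corollary 5.7, no such guarantee can hold with $\tau\le\bar\tau$, a nonempty level set and a bounded safety set. This limit applies to every barrier function and every sum-of-squares degree.

## 6 Case Study

We illustrate the bounds with the BFT++ timing used for cruise control in [1]. The outage lasts four epochs of $0.1$ s, and we treat all of it as malicious. The recovery also lasts four epochs. Thus $\eta=\tau=0.4$ and $\rho=0$, and the nominal availability is $50\%$.

Consider the oscillator $\ddot p=-\omega^2p+u$ with state $x=(\omega p,\dot p)$ and $\omega=\pi/T$. We apply the last step of the proof of Theorem 5.1 to $\phi(t)=\cos\omega(t-\eta/2)$, which corresponds to a unit vector $c$. Attacks of alternating sign gain at least

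$$\gamma=\frac2\omega\Big(2\sin\frac{\pi\eta}{2T}-1\Big)=\frac{1.6}{\pi}(\sqrt2-1)>0.21$$

per cycle. Starting from rest, $|x(kT)|\ge0.21k$ under every controller.

Conversely, an oscillator of any frequency has $\chi(z)=z^2-2\cos(\omega\eta)z+1$. If $|\cos\omega\eta|\ge1/2$, Lemma 5.4(a) uses one interval of length $\eta$ on each side of the attack. Otherwise it uses two intervals on the same side. Hence every $\tau>0.8$ s is sufficient, and the availability threshold is $2/3$.

The next table shows the effect of restarts for $n=20$ and $\eta=1$. The lower bounds come from (3), and the upper bounds from (12).

| Restart time $\rho$ | Lower bound on $\tau^*_{20}$ | Upper bound on $\tau^*_{20}$ |
|---|---|---|
| $0$ | $20$ | $20$ |
| $24$ | $82$ | $500$ |
| $\rho\to\infty$ | $178$ | $1600$ |

In every row, Proposition 5.6 gives each plant timer-sufficient recovery times arbitrarily close to $1$.

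## 7 Conclusion

We studied the recovery time needed to keep a plant bounded under repeated takeovers, for stabilizable linear plants with symmetric input bounds and no exponential instability. When the adversary chooses the attack times and the whole outage is malicious, the worst-case threshold is exactly the plant order times the attack duration. With restarts, we determined it within absolute constants. We also showed that a periodic timer can remove the dependence on the order, so the durations of the cyber statuses alone do not determine whether an architecture is safe.

Two questions remain open. The first is whether equality in (3) gives the exact threshold when $\rho>0$. The second is how large the safety set must be as the recovery time approaches the threshold.
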